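\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof and a Corrected Gain Condition for Event-triggered Quantized Distributed Estimation with Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem for the one-bit distributed estimator of Wang, Zhao, Zhang and Johansson. The setting is theirs: a connected undirected network, bounded and cooperatively exciting regressors, a known compact convex parameter set, noise densities bounded below around the sensor thresholds, and independent packet losses of known probability. One nonnegative supermartingale yields almost sure convergence together with a polynomial rate, for all positive gains and every triggering exponent in $[0,1)$. The contraction constant comes from one Cauchy--Schwarz inequality. The originally stated rate follows when the gains satisfy an explicit condition. This condition is stricter than the printed one, and a two-sensor example proves that the printed condition is insufficient. The example also shows that the corrected condition cannot be relaxed by a universal constant factor.
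\end{abstract}

\section{INTRODUCTION}

In a battery-powered sensor network, every transmitted bit shortens the life of a node. It is therefore useful to know how well the nodes can estimate a common parameter from coarse data. Distributed estimators are available for binary measurements \cite{FCZ}, for quantized links \cite{KMR}, and for both together \cite{WGZZ}.

Event triggering saves further energy by keeping the sensors silent most of the time. He et al.\ \cite{HXWJ} obtained a vanishing transmission frequency with unquantized messages. Ke et al.\ \cite{KLZZ} did so with one-bit messages, by comparing a dithered signal with a growing threshold.

Wang, Zhao, Zhang and Johansson \cite{WZZJ} extended this design to binary measurements and lossy channels. Their main result, \cite[Theorem 1]{WZZJ}, asserts almost sure convergence, and an error of order $\sqrt{(\ln k)^{1+\tau}/k^{1-\nu}}$ under a condition on the gains. Here $\nu$ is the triggering exponent and $\tau>0$ is arbitrary. Their proof, the only earlier one we know, quotes five lemmas from other works, among them an eigenvalue bound of Xie and Guo \cite{XG}. After deriving a drift inequality, it shows in turn that the squared error has an almost sure limit, that its mean tends to zero, and that the limit is zero along a subsequence. A second almost-supermartingale argument then gives the rate.

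This paper works under the assumptions of \cite{WZZJ}, recalled in Section II, with $0\le\nu<1$. Its contributions are the following.
\begin{itemize}
\item Convergence and its rate are proved together, from the fact that a nonnegative supermartingale converges. The mean-square analysis, the subsequence argument and the quoted lemmas are not needed. The eigenvalue bound is replaced by a scalar inequality, which allows the excitation condition to be applied directly to each sensor's own error. The proof also gives a rate for small gains, where \cite{WZZJ} gives none.
\item The gain condition is corrected. The rate assertion of \cite[Theorem 1]{WZZJ} is false with the constant printed there, as we prove by example. We establish it with the network size and the window length entering that constant differently. The convergence assertion and the form of the rate are unchanged.
\end{itemize}

Sections II and III recall the model and the algorithm. Section IV proves the convergence theorem and the bound on the bit-rate. Section V contains the example, and Section VI concludes.

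\section{Problem formulation}

\subsection{Graph theory}

The sensors $1,\dots,m$, where $m\ge2$, are the vertices of an undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$. Write $\mathcal N_i=\{j:a_{ij}>0\}$, and let $\lambda_2$ be the second smallest eigenvalue of the Laplacian. It is positive when $\mathcal G$ is connected. For $v_1,\dots,v_m\in\mathbb R^n$ with mean $\bar v$, Rayleigh's principle gives $\frac12\sum_{i,j}a_{ij}\|v_i-v_j\|^2\ge\lambda_2\sum_i\|v_i-\bar v\|^2$. Since $\sum_{i,j}\|v_i-v_j\|^2=2m\sum_i\|v_i-\bar v\|^2$, this takes Fiedler's form \cite{Fie}
\begin{equation}\label{gap}
\lambda_2\sum_{i,j}\|v_i-v_j\|^2\le m\sum_{i,j}a_{ij}\|v_i-v_j\|^2 .
\end{equation}

\subsection{System description}

The unknown parameter is $\theta\in\mathbb R^n$. At time $k\ge1$, sensor $i$ observes the bit
\[
s_{k,i}=I_{\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\}},
\]
with regressor $\phi_{k,i}$, noise $d_{k,i}$ and threshold $C_i$. It also draws a dither $\omega_{k,i}$ with the Laplace density $e^{-|t|}/2$. The variable $\gamma^d_{k,ij}$ is $1$ if the channel from $j$ to $i$ works at time $k$, and $0$ if it does not.

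Let $\{\F_k\}$ be a filtration to which the noises, dithers, channel states and estimates are adapted, and put $\E_k=\E[\,\cdot\,|\F_k]$. The regressor $\phi_{k,i}$ is $\F_{k-1}$-measurable, for example deterministic.

\subsection{Assumptions}

\begin{assumption}\label{AG}
$\mathcal G$ is a connected graph.
\end{assumption}

\begin{assumption}\label{AR}
There are constants $\bar\phi,\delta_\phi>0$ and an integer $h\ge1$ such that $\|\phi_{k,i}\|\le\bar\phi$ and
\[
\sum_{l\in W}\sum_{i=1}^m\phi_{l,i}\phi_{l,i}^T\ge\delta_\phi^2I_n
\]
for every \emph{window} $W$, that is, every set of $h$ consecutive times.
\end{assumption}

\begin{assumption}\label{AP}
A known compact convex set $\Omega$ contains $\theta$. Put $\bar\theta=\max_{\eta\in\Omega}\|\eta\|$.
\end{assumption}

\begin{assumption}\label{AD}
Given $\F_{k-1}$, the noise $d_{k,i}$ has a known distribution function $F_{k,i}$. There is a constant $\underline f>0$ such that $F_{k,i}'(t)\ge\underline f$ whenever $|t-C_i|\le\bar\phi\bar\theta$.
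\end{assumption}

\begin{assumption}\label{AL}
For $j\in\mathcal N_i$, the channel state $\gamma^d_{k,ij}$, the dither $\omega_{k,j}$ and the past $\F_{k-1}$ are independent. The loss probability $\Prob(\gamma^d_{k,ij}=0)=p\in(0,1)$ is known.
\end{assumption}

These are Assumptions 1--5 of \cite{WZZJ}. We have only made explicit the measurability and independence that are used there to compute conditional means.

\section{Algorithm Design}

The algorithm is that of \cite{WZZJ}. Fix gains $\alpha,\beta>0$ and an exponent $\nu\in[0,1)$; this is the range in which its step sizes decay. Fix also coding vectors $\psi_k\in\mathbb R^n$ such that, for some $\bar\psi,\delta_\psi>0$ and every window $W$,
\begin{equation}\label{code}
\|\psi_k\|\le\bar\psi,\qquad \sum_{l\in W}\psi_l\psi_l^T\ge h\delta_\psi^2I_n .
\end{equation}
For a Laplace variable $\omega$ as above, define
\[
G_k(t)=\Prob(t+\omega>\nu\ln k)-\Prob(t+\omega<-\nu\ln k).
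\]

\smallskip\noindent\textbf{Algorithm 1.} Sensor $i$ starts from any $\hat\theta_{0,i}\in\mathbb R^n$ and does the following at each time $k\ge1$.
\begin{enumerate}
\item \emph{Encoding.} Compute $t_{k,i}=\psi_k^T\hat\theta_{k-1,i}$. Set $z_{k,i}=1$ if $t_{k,i}+\omega_{k,i}>0$, and $z_{k,i}=-1$ otherwise.
\item \emph{Triggering.} Send $z_{k,i}$ to all neighbors if and only if $\gamma^e_{k,i}=I_{\{|t_{k,i}+\omega_{k,i}|>\nu\ln k\}}$ equals $1$.
\item \emph{Reconstruction.} For $j\in\mathcal N_i$, set
\[
\hat s_{k,ij}=\gamma^d_{k,ij}\gamma^e_{k,j}z_{k,j}/(1-p).
\]
\item \emph{Fusion.} Set $\hat\theta_{k,i}=\Pi_\Omega(\hat\theta_{k-1,i}+u_{k,i})$, where $\Pi_\Omega$ is the Euclidean projection onto $\Omega$ and
\begin{align}
u_{k,i}={}&\frac{\beta}{k}\phi_{k,i}\big(F_{k,i}(C_i-\phi_{k,i}^T\hat\theta_{k-1,i})-s_{k,i}\big)\nonumber\\
&+\frac{\alpha}{k^{1-\nu}}\psi_k\sum_{j\in\mathcal N_i}a_{ij}\big(\hat s_{k,ij}-G_k(t_{k,i})\big).\label{u}
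\end{align}
\end{enumerate}

\begin{rema}\label{RL}
For $k\ge2$ we have $\hat\theta_{k-1,i}\in\Omega$, so $|t_{k,i}|\le R:=\bar\psi\bar\theta$. For $|t|\le R$, the Laplace density gives
\begin{gather}
\Prob(|t+\omega|>\nu\ln k)\le\Prob(|\omega|>\nu\ln k-R)\le e^Rk^{-\nu},\label{tail}\\
G_k'(t)=\tfrac12\big(e^{-|t-\nu\ln k|}+e^{-|t+\nu\ln k|}\big)\ge e^{-R}k^{-\nu}.\nonumber
\end{gather}
In particular, the constant $\underline g=\inf_{k\ge1}\min_{|t|\le R}k^\nu G_k'(t)$ of \cite{WZZJ} is positive.
\end{rema}

\section{Main results}

We treat convergence first and the bit-rate second. Write $\alpha_*=\alpha\lambda_2\underline g\delta_\psi^2$ and $\beta_*=\beta\underline f$, and put
\begin{equation}\label{sigma}
\sigma=\frac{\delta_\phi^2}{mh}\cdot\frac{\alpha_*\beta_*}{\alpha_*+2\beta_*\bar\phi^2},\qquad
\rho=\min\{2\sigma,1-\nu\}.
\end{equation}

\begin{thm}\label{T1}
Let Assumptions \ref{AG}--\ref{AL} hold, and run Algorithm 1 with any $\alpha,\beta>0$ and $\nu\in[0,1)$. Then $\rho>0$, and for every $\tau>0$ and every $i$,
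\[
\|\hat\theta_{k,i}-\theta\|=O\Bigg(\sqrt{\frac{(\ln k)^{1+\tau}}{k^{\rho}}}\Bigg)\quad\text{a.s.}
\]
In particular, $\hat\theta_{k,i}\to\theta$ almost surely, and the rate is $O\big(\sqrt{(\ln k)^{1+\tau}/k^{1-\nu}}\big)$ if $2\sigma\ge1-\nu$.
\end{thm}

\begin{proof}
Stack the errors $x_{k,i}=\hat\theta_{k,i}-\theta$ into a vector $x_k$, and the $u_{k,i}$ into $u_k$. We take $k\ge2$ throughout, and all implied constants before the last sentence are deterministic. For $v=(v_1,\dots,v_m)\in\mathbb R^{mn}$, let
\[
Q_k(v)=\beta_*\sum_i(\phi_{k,i}^Tv_i)^2+\frac{\alpha\underline g}{2}\sum_{i,j}a_{ij}\big(\psi_k^T(v_i-v_j)\big)^2 .
\]

\textbf{Part I: One step.}
The projection is nonexpansive and fixes both $\theta$ and $\hat\theta_{k-1,i}$. Hence
\begin{equation}\label{proj}
\|x_k\|\le\|x_{k-1}+u_k\|,\qquad\|x_k-x_{k-1}\|\le\|u_k\|.
\end{equation}
By \eqref{u}, $\|u_k\|=O(k^{\nu-1})$. By \eqref{tail}, $\E_{k-1}|\hat s_{k,ij}|$ and $|G_k(t_{k,i})|$ are at most $e^Rk^{-\nu}$, so $\E_{k-1}\|u_k\|=O(1/k)$. Multiplying the two bounds gives $\E_{k-1}\|u_k\|^2=O(k^{\nu-2})$.

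Next, $\E_{k-1}\hat s_{k,ij}=G_k(t_{k,j})$ and $\E_{k-1}s_{k,i}=F_{k,i}(c_i)$, where $c_i=C_i-\phi_{k,i}^T\theta$. Put $r_i=\phi_{k,i}^Tx_{k-1,i}$. Pairing the terms $(i,j)$ and $(j,i)$, we get
\begin{align*}
&\E_{k-1}[x_{k-1}^Tu_k]=-\frac\beta k\sum_ir_i\big(F_{k,i}(c_i)-F_{k,i}(c_i-r_i)\big)\\
&\quad-\frac{\alpha k^\nu}{2k}\sum_{i,j}a_{ij}(t_{k,i}-t_{k,j})\big(G_k(t_{k,i})-G_k(t_{k,j})\big).
\end{align*}
This is at most $-Q_k(x_{k-1})/k$, because $F_{k,i}'\ge\underline f$ and $k^\nu G_k'\ge\underline g$ between the arguments shown. So \eqref{proj} yields
\begin{equation}\label{step}
\E_{k-1}\|x_k\|^2\le\|x_{k-1}\|^2-\frac2kQ_k(x_{k-1})+O(k^{\nu-2}).
\end{equation}

\textbf{Part II: One window.}
Let $K=1/\beta_*+2\bar\phi^2/\alpha_*$. For any two sensors $i,j$, adjacent or not, the Cauchy--Schwarz inequality gives
\begin{align*}
(\phi_{l,i}^Tv_j)^2&\le\big(|\phi_{l,i}^Tv_i|+\bar\phi\|v_i-v_j\|\big)^2\\
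&\le K\Big(\beta_*(\phi_{l,i}^Tv_i)^2+\frac{\alpha_*}2\|v_i-v_j\|^2\Big).
\end{align*}
Sum over all $i,j$ and over $l$ in a window $W$. The left side sums to at least $\delta_\phi^2\|v\|^2$, by Assumption \ref{AR} applied to each $v_j$. The right side sums to at most $mK\sum_{l\in W}Q_l(v)$, since \eqref{gap} and \eqref{code} give
\[
h\alpha_*\sum_{i,j}\|v_i-v_j\|^2\le m\alpha\underline g\sum_{l\in W}\sum_{i,j}a_{ij}\big(\psi_l^T(v_i-v_j)\big)^2 .
\]
As $\delta_\phi^2/(mK)=h\sigma>0$, we have proved
\begin{equation}\label{window}
\sum_{l\in W}Q_l(v)\ge h\sigma\|v\|^2\quad\text{for all }v\text{ and }W.
\end{equation}

\textbf{Part III: One supermartingale.}
For $k<l\le k+h$ we have $1/l=1/k+O(k^{-2})$ and, by \eqref{proj}, $\|x_{l-1}-x_k\|=O(k^{\nu-1})$. The errors and the coefficients of $Q_l$ are bounded, so $Q_l(x_{l-1})/l=Q_l(x_k)/k+O(k^{\nu-2})$. Add up \eqref{step} over these times $l$, take $\E_k$, and use \eqref{window} with $v=x_k$. For some constant $M>0$,
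\begin{equation}\label{block}
\E_k\|x_{k+h}\|^2\le\Big(1-\frac{2\sigma h}{k}\Big)\|x_k\|^2+Mk^{\nu-2}.
\end{equation}
Let $w_k=k^\rho/(\ln k)^{1+\tau}$. Since $\rho\le2\sigma$,
\[
1-\frac{2\sigma h}k\le e^{-\rho h/k}\le\Big(1+\frac hk\Big)^{-\rho}\le\frac{w_k}{w_{k+h}} .
\]
Since $\rho\le1-\nu$, the numbers $\varepsilon_k=Mw_{k+h}k^{\nu-2}$ are $O\big(1/(k(\ln k)^{1+\tau})\big)$, and so are summable. Multiplying \eqref{block} by $w_{k+h}$ therefore shows that
\[
Z_k=w_k\|x_k\|^2+\sum_{l\ge k}\varepsilon_l\quad\text{satisfies}\quad\E_kZ_{k+h}\le Z_k .
\]
Along each of the $h$ residue classes modulo $h$, $Z_k$ is a nonnegative supermartingale, so it has a finite limit almost surely. Thus $\|x_k\|^2=O(1/w_k)$ almost surely.
\end{proof}

\begin{rema}\label{RC}
In place of $\sigma$, Theorem 1 of \cite{WZZJ} prints the larger constant
\begin{equation}\label{printed}
\sigma_{\rm p}=\frac{h\alpha_*\beta_*\delta_\phi^2}{h\alpha_*+2\beta_*\bar\phi^2}.
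\end{equation}
Formula \eqref{sigma} results from deleting both factors $h$ and replacing $\delta_\phi^2$ by the average excitation $\delta_\phi^2/(mh)$. The discrepancy arises in the eigenvalue estimate preceding equation (15) of \cite{WZZJ}, which amounts to \eqref{window} with $\sigma_{\rm p}$ for $\sigma$. Part III uses $\sigma$ only through \eqref{window}, so Theorem \ref{T1} holds with every positive constant satisfying \eqref{window}. It therefore gives the printed statement whenever that estimate is valid. Section V shows that the printed statement fails in general.
\end{rema}

\begin{rema}
The quadratic Lyapunov function, the pairing of edge terms and the freezing of the error over a window are taken from \cite{WZZJ,KLZZ}. Bounds of the type \eqref{window} appear in \cite{XG}. Adding a tail sum to obtain a supermartingale is the device behind the Robbins--Siegmund theorem \cite{RS}. Weighting the error to obtain a rate is also standard; see \cite{WZZJ}, and \cite{LY,WKAD} for stochastic gradient methods. The savings here come from the pairwise argument of Part II and from the exponent $\rho$. With this exponent the rate argument applies to all gains, so convergence needs no proof of its own.
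\end{rema}

For completeness we also recover \cite[Theorem 2]{WZZJ}. The mean number of bits sent per directed link and per step, up to time $k$, is
\[
\kappa(k)=\frac{\sum_{l=1}^k\sum_i|\mathcal N_i|\gamma^e_{l,i}}{k\sum_i|\mathcal N_i|}.
\]

\begin{thm}\label{T2}
Under the hypotheses of Theorem \ref{T1}, $\kappa(k)=O(k^{-\nu})$ almost surely.
\end{thm}

\begin{proof}
Fix $i$ and let $b_l=I_{\{|\omega_{l,i}|>\nu\ln l-R\}}$. Then $\gamma^e_{l,i}\le b_l$ for $l\ge2$. The $b_l$ are independent, and $\operatorname{Var}b_l\le\E b_l\le e^Rl^{-\nu}$ by \eqref{tail}. Hence $\sum_l\operatorname{Var}(b_l)/l^{2-2\nu}<\infty$, and Kolmogorov's strong law gives $\sum_{l\le k}(b_l-\E b_l)=o(k^{1-\nu})$ almost surely. Finally, $\sum_{l\le k}\E b_l=O(k^{1-\nu})$.
\end{proof}

\begin{rema}
Multiplying both gains by a positive number multiplies $\sigma$ by the same number, so $2\sigma\ge1-\nu$ can always be arranged. The trade-off found in \cite{WZZJ} therefore survives the correction: a bit-rate $O(k^{-\nu})$ is compatible with a squared error $O(k^{\nu-1}(\ln k)^{1+\tau})$.
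\end{rema}

\section{Analytical example}

This section shows that the change from \eqref{printed} to a smaller constant is unavoidable. Nothing in Section IV depends on it.

Take $m=2$, $n=1$, $a_{12}=1$, $\nu=0$, $p=1/2$, $\theta=0$, $\Omega=[-1,1]$ and $C_1=C_2=0$. Let $\phi_{k,1}=\psi_k=1$ and $\phi_{k,2}=0$, and fix any deterministic initial estimates. The noises are uniform on $[-2,2]$. All noises, dithers and channel states are independent, and they generate $\{\F_k\}$.

Assumptions \ref{AG}--\ref{AL} and \eqref{code} hold for every $h\ge1$ and $0<\delta_\phi^2\le h$, with $\bar\phi=\bar\theta=\bar\psi=\delta_\psi=1$, $\lambda_2=2$ and $\underline f=1/4$. Moreover $G_k(t)=\operatorname{sgn}(t)(1-e^{-|t|})$, so $\underline g=1/e$. Consequently,
\[
\sigma_{\rm p}=\frac{\alpha\beta h\delta_\phi^2}{4\alpha h+e\beta},\qquad
\sigma=\frac{\alpha\beta\delta_\phi^2}{2h(4\alpha+e\beta)} .
\]

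The next result is an instance of the classical slowdown of stochastic approximation with step $1/k$ and slope below $1/2$; see \cite{MR}. We give a direct proof.

\begin{prop}\label{P}
In this example, let $\min\{\alpha,\beta/8\}<1/2$. Then there is no $\tau>0$ for which $\|x_k\|^2=O((\ln k)^{1+\tau}/k)$ holds almost surely.
\end{prop}

\begin{proof}
Since $G_k(t)=t+O(t^2)$, for $k\ge2$ we have
\begin{gather*}
k\,\E_{k-1}u_k=-Hx_{k-1}+O(\|x_{k-1}\|^2),\\
H=\begin{pmatrix}\beta/4+\alpha&-\alpha\\-\alpha&\alpha\end{pmatrix}.
\end{gather*}
The matrix $H$ is positive definite. Testing it on $(0,1)^T$ and $(1,1)^T$ shows that its least eigenvalue satisfies $\lambda\le\min\{\alpha,\beta/8\}<1/2$. Let $q$ be a unit eigenvector for $\lambda$, and put
\[
y_k=q^Tx_k,\qquad \xi_k=k\,q^T(u_k-\E_{k-1}u_k).
\]
The $\xi_k$ are bounded martingale differences. Given $\F_{k-1}$, the variables $s_{k,1}$, $\hat s_{k,12}$ and $\hat s_{k,21}$ are independent, and $\hat s_{k,ij}$ has variance $2-G_k(t_{k,j})^2\ge1$. Hence $\E_{k-1}\xi_k^2\ge\alpha^2$.

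Because $\lambda<1/2$, the series
\[
T_k=k^{1/2-\lambda}\sum_{l>k}l^{\lambda-1}\xi_l
\]
converges almost surely and in $L^2$, and $\E_kT_k=0$. The sum of its squared coefficients tends to $1/(1-2\lambda)$. Thus $\liminf_k\E T_k^2>0$, and Burkholder's inequality, $\E(\sum_l D_l)^4\le c\,\E(\sum_l D_l^2)^2$ for martingale differences $D_l$ and an absolute constant $c$, gives $\sup_k\E T_k^4<\infty$. H\"older's inequality $\E T_k^2\le(\E|T_k|)^{2/3}(\E T_k^4)^{1/3}$ then implies
\begin{equation}\label{lower}
\liminf_{k\to\infty}\E|T_k|>0 .
\end{equation}

Suppose that the stated rate holds almost surely. On almost every path, $k^\lambda y_k\to0$, $\|x_k\|^2=O(k^{-3/4})$, and the projection is eventually inactive. For large $k$ we then have $y_k=(1-\lambda/k)y_{k-1}+\xi_k/k+O(k^{-7/4})$, with a constant depending on the path. It follows that
\[
k^\lambda y_k-(k-1)^\lambda y_{k-1}=k^{\lambda-1}\xi_k+O(k^{\lambda-7/4}).
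\]
Summing over all times after $k$ and multiplying by $k^{1/2-\lambda}$ gives $T_k+\sqrt k\,y_k=O(k^{-1/4})$.

Let $\eta_k=1$ if $y_k\ge0$, and $\eta_k=-1$ otherwise. By considering the sign of $\eta_kT_k$, we see that
\[
0\le|T_k|+\eta_kT_k\le2\,|T_k+\sqrt k\,y_k|\to0\quad\text{a.s.}
\]
The variables $|T_k|+\eta_kT_k$ are bounded in $L^2$, so their means also tend to zero. But $\eta_k$ is $\F_k$-measurable, so $\E[\eta_kT_k]=0$. Hence $\E|T_k|\to0$, contradicting \eqref{lower}.
\end{proof}

Proposition \ref{P} has three consequences.
\begin{enumerate}
\item \emph{The printed condition is insufficient.} Take $h=\delta_\phi=1$, $\alpha=5$ and $\beta=3$. Then $2\sigma_{\rm p}=30/(20+3e)>1$, yet the rate fails.
\item \emph{Averaging in Assumption \ref{AR} does not repair it.} Suppose the sum in that assumption is divided by $mh$, as in \cite{WGZZ}. Then $h=24$ and $\delta_\phi^2=1/2$ are still admissible. With $\alpha=1/4$ and $\beta=8$ we get $2\sigma_{\rm p}=48/(24+8e)>1$, and again the rate fails.
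\item \emph{The corrected condition has no spare constant factor.} Take $h=\delta_\phi=1$ and $\beta<4$. The rate fails for every $\alpha$, while $2\sigma\to\beta/4$ as $\alpha\to\infty$. So the condition $2\sigma\ge1-\nu$ in Theorem \ref{T1} cannot be replaced by $2\sigma\ge c(1-\nu)$ with a universal $c<1$.
\end{enumerate}

\section{CONCLUSIONS}

Under Assumptions \ref{AG}--\ref{AL} and for $0\le\nu<1$, the almost sure convergence of the estimator of \cite{WZZJ} and its rate follow from a one-step drift bound, a pairwise Cauchy--Schwarz inequality and a single supermartingale. The argument covers all positive gains. It gives the rate stated in \cite{WZZJ} under the corrected condition $2\sigma\ge1-\nu$, equality included. Symmetry of the weights is used in pairing the edge terms and in \eqref{gap}, and it would be interesting to find an equally short argument for directed networks.

\end{document}
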